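\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The Square-Root Limit of Acceleration by Coupling Weights\\ in Distributed Primal-Dual Dynamics with Scalar Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the coupling weights can accelerate the distributed primal-dual dynamics, for $n$ scalar agents with smooth convex costs and no inequality constraints. The benchmark is the local exponential rate $\bar h>0$ of the gradient flow of the average cost, which perfectly synchronized agents follow. It is proved that no constant weights on any undirected graph give a local rate above $C\sqrt n\,\bar h$. Conversely, for every $n$ there are strongly convex quadratic costs and constant positive weights on the complete graph with rate at least $c\sqrt n\,\bar h$. Here $c$ and $C$ are absolute constants. The upper bound also holds for almost every convergent solution of the adaptively synchronized dynamics of Bansode et al., which raises the weights in order to accelerate convergence. On the extremal networks that law has the opposite effect. From almost every initial state whose disagreement exceeds an explicit threshold, it lowers the rate by a factor of at least a constant times $\sqrt n$.
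\end{abstract}

\section{Introduction}
In consensus-based distributed optimization, agents minimize the sum of their private costs by exchanging estimates over a graph. A standard continuous-time method is the primal-dual, or proportional-integral, dynamics \cite{wang,ghar,droge}. Exponential convergence of this dynamics and its variants is known under strong convexity and under weaker hypotheses \cite{kia,chak}.

The coupling weights are the free parameters of the method, so it is natural to use them for acceleration. Bansode, Kosaraju, Wagh, Pasumarthy and Singh \cite{bansode} let each weight grow with the disagreement across its edge. They argue that the resulting increase of the algebraic connectivity speeds up convergence. This raises two questions: how much acceleration can weights provide, and do larger weights provide it? For scalar agents without inequality constraints, the present work answers the first question up to an absolute constant and the second in the negative.

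\subsection{Relevant literature and contributions}
In \cite[Section 2.5]{bansode} the dual input is frozen, and the exponent $\lambda_{\min}(H)+\lambda_2(L)$ is stated for the primal subsystem. Here $H$ is the Hessian and $L$ is the weighted Laplacian. Acceleration of the full dynamics is then inferred. That exponent is unbounded in the weights. Strong coupling, however, makes the agents follow the gradient flow of the average cost, and Lee and Shim \cite{lee} show that proportional-integral coupling with high gain can approach the rate of this centralized flow. Tian, Chai and Xu \cite{tian} find exact worst-case rates for gradient tracking, and conditions under which these equal the centralized rate. Chen, Wang and Wang \cite{chen} show by performance estimation that heterogeneous costs can be exploited to outperform centralized gradient descent. Their method uses a server and agent-dependent step sizes. Here every gradient keeps unit gain and only the edge weights are chosen. We know of no earlier result in which these weights alone beat the centralized rate by an unbounded factor, or which finds the largest such factor.

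The problem is also one of optimal damping. In that subject it is well known that fast decay comes with eigenvalues of high multiplicity \cite{freitas,henrion,arnold}, and that the damping which produces them need not be positive \cite{arnold}. Here the damping $H+L$ and the stiffness $L^2$ are tied together, and all curvatures and weights must be nonnegative.

Several tools are borrowed. Eigenvalue sums are estimated through the zeros of a perturbation determinant, as in \cite{demuth}. The construction imitates the impedance matching of a string damped at one end \cite{cox}, and its defining equations have the form of logarithmic Bethe equations \cite{yang}. Joining matrices by plane rotations that preserve signs goes back to Fiedler \cite{fiedler}.

The contributions, all under Assumption \ref{as} below, are as follows.
\begin{enumerate}
\item With constant weights, the local rate is at most $C\sqrt n$ times the centralized rate (Theorem \ref{upper}).
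\item For every $n$, suitable quadratic costs and positive weights on the complete graph attain the factor $c\sqrt n$ (Theorem \ref{lower}). The Laplacian has norm at most four times the largest curvature, so no high gain is involved.
\item Almost every convergent solution of the adaptive dynamics of \cite{bansode} obeys the same upper bound (Theorem \ref{adapt}). On the networks of item 2, and for almost every initial state with enough disagreement, adaptation reduces the factor from order $\sqrt n$ to at most $2$ (Theorem \ref{slow}).
\end{enumerate}

\subsection{Notations and Preliminaries}
The graph $\mathcal G=(\mathcal N,\mathcal E)$ is undirected and connected, with $n\ge2$ vertices and weights $a_{iq}=a_{qi}>0$ on its edges. Its Laplacian is $L$, with pseudoinverse $L^+$ and second smallest eigenvalue $\lambda_2(L)$. The orthogonal projection onto $\one^\perp$ is $\Pi$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $U\asymp V$ means $cV\le U\le CV$. Complex powers and logarithms are principal. Integration by parts gives
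\begin{equation}\label{mellin}
\int_0^\infty\big(zt-\log(1+zt)\big)t^{-5/2}\,dt=\tfrac{2\pi}{3}z^{3/2},\qquad \re z>0 .
\end{equation}
Adding the cases $z=e^{\pm i\pi/3}$ gives
\begin{equation}\label{phi}
\int_0^\infty\phi(t)\,t^{-5/2}\,dt=0,\qquad \phi(t):=t-\log(1+t+t^2).
\end{equation}

The paper is organized as follows. Subsection \ref{s:form} defines the rate and Subsection \ref{s:upper} bounds it. Subsection \ref{s:spec} constructs an extremal spectrum, which Subsection \ref{s:graph} realizes by a graph. Subsection \ref{s:adapt} treats the adaptive law. Section \ref{s:ex} gives examples and Section \ref{s:con} concludes.

\section{Problem Formulation and main results}
\subsection{Distributed primal-dual dynamics and its rate}\label{s:form}
Consider the minimization of $f(x)=\sum_if_i(x_i)$ subject to $x_1=\dots=x_n$.
\begin{assumption}\label{as}
Each $f_i:\R\to\R$ is convex and $C^\infty$, and $\frac1n\sum_if_i$ has a minimizer $x^*$. The curvatures $h_i=f_i''(x^*)$ have mean $\bar h>0$.
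\end{assumption}
Put $H=\diag(h_i)$ and $\kappa=\max_ih_i$. The gradient flow of $\frac1n\sum_if_i$ has local rate $\bar h$, called the centralized rate. The distributed primal-dual dynamics is
\begin{equation}\label{pd}
\dot x=-\nabla f(x)-Lx-L\alpha,\qquad \dot\alpha=Lx .
\end{equation}
The adaptive dynamics of \cite{bansode} adds, with gains $d_{iq}=d_{qi}>0$, the law
\begin{equation}\label{law}
\dot a_{iq}=d_{iq}\big((x_i-x_q)^2+(\dot x_i-\dot x_q)^2\big),\qquad (i,q)\in\mathcal E .
\end{equation}

The mean of $\alpha$ is conserved and affects nothing else. For constant weights, the linearization of \eqref{pd} on $\R^n\times\one^\perp$ has matrix $-A$, where $A=\left(\begin{smallmatrix}H+L&L\\-L&0\end{smallmatrix}\right)$. The eigenvalues $z_j$ of $A$ and the \emph{rate} $r$ are given by
\begin{equation}\label{rate}
\det\big(s^2I+s(H+L)+L^2\big)=s\prod_{j=1}^{2n-1}(s+z_j),\qquad r=r(H,L):=\min_j\re z_j .
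\end{equation}
Multiplying $H$ and $L$ by a common positive factor multiplies every $z_j$ by that factor.

Definition \eqref{rate} is also used for any \emph{admissible pair} $(H,L)$. This means that both matrices are real, symmetric and positive semidefinite, $\ker L$ is spanned by a unit vector $u$, and $\bar h:=u^THu>0$. In the splitting $\R u\oplus u^\perp$, write
\[
H=\begin{pmatrix}\bar h&v^T\\ v&vv^T/\bar h+H_0\end{pmatrix},\qquad Q(s)=s^2I+s(H_0+L)+L^2\quad\text{on }u^\perp .
\]
Then $H_0\succeq0$. A Schur complement and the matrix determinant lemma give
\begin{equation}\label{fact}
\prod_j(s+z_j)=\bar h\,R(s)\det Q(s),\qquad R(s)=1+\frac s{\bar h}+\frac{s^2}{\bar h^2}\,v^TQ(s)^{-1}v .
\end{equation}
In particular $z_j\neq0$. Each $z_j$ solves $z^2-z\,\xi^*(H+L)\xi+\norm{L\xi}^2=0$ for some complex unit vector $\xi$, and $H+L\succ0$. Hence $r>0$.

\subsection{An upper bound for all coupling weights}\label{s:upper}
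The bound follows from estimating $\sum_j\re z_j^{-3/2}$ from both sides. The exponent is chosen so that the eigenvalues $\lambda e^{\pm i\pi/3}$, which the coupling alone produces, contribute nothing.

\begin{proposition}\label{dich}
Every admissible pair satisfies
\[
\sum_j|z_j|^{-2}\ge c\,\bar h^{-2}\qquad\text{or}\qquad\sum_j\re z_j^{-3/2}\ge c\,\bar h^{-3/2}.
\]
\end{proposition}
\begin{proof}
Let $\Lambda$ be the inverse of $L$ on $u^\perp$, and let $D=\Lambda+\Lambda H_0\Lambda\succeq\Lambda$. Let $\gamma_1,\dots,\gamma_{n-1}$ be the eigenvalues of $D$, and put $\gamma_0=1/\bar h$. By \eqref{fact},
\[
\prod_j(1+t/z_j)=R(t)\det(I+tD+t^2\Lambda^2).
\]
Expanding the logarithms at $t=0$ yields
\begin{equation}\label{traces}
\sum_jz_j^{-1}=\sum_{k\ge0}\gamma_k,\qquad
\sum_jz_j^{-2}=\sum_{k\ge0}\gamma_k^2-2\tr\Lambda^2-2\norm{\Lambda v}^2/\bar h^2 .
\end{equation}
Rescale so that $\sum_{k\ge0}\gamma_k^2=1$. Then $\bar h\ge1$. It may be assumed that $E:=\sum_j|z_j|^{-2}\le1$, and then \eqref{traces} gives $\norm{\Lambda v}\le\bar h$. For $t>0$ one has $Q(t)\succeq L^2$, so
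\[
R(t)\le1+\gamma_0t+t^2\le(1+\gamma_0t+\gamma_0^2t^2)(1+t^2).
\]
Next, use $(I+tD)^{-1}\preceq(I+t\Lambda)^{-1}$, followed by Weyl's monotonicity theorem for $\Lambda\preceq D$:
\begin{align*}
\det(I+tD+t^2\Lambda^2)&=\det(I+tD)\det\big(I+t^2\Lambda(I+tD)^{-1}\Lambda\big)\\
&\le\det(I+tD)\det\big(I+t^2\Lambda^2(I+t\Lambda)^{-1}\big)\le\prod_{k\ge1}(1+\gamma_kt+\gamma_k^2t^2).
\end{align*}
Together with the first identity of \eqref{traces}, these bounds show that
\[
\psi(t):=\sum_j\big(t/z_j-\log(1+t/z_j)\big)\ge\sum_{k\ge0}\phi(\gamma_kt)-\log(1+t^2).
\]

Since $\phi'(t)=(t^2-t)/(1+t+t^2)$, the function $\phi$ is first negative and then positive. By \eqref{phi}, the function $\Phi(y)=\int_y^\infty\phi(t)t^{-5/2}dt$ is therefore positive. It is asymptotic to $\sqrt y$ at $0$ and to $2/\sqrt y$ at $\infty$, so $\Phi(y)\ge c\sqrt y/(1+y)$. For $t_0\ge2$ it follows that
\[
\int_{t_0}^\infty\psi(t)t^{-5/2}dt\ge\sum_{k\ge0}\gamma_k^{3/2}\Phi(\gamma_kt_0)-Ct_0^{-3/2}\log t_0
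\ge\frac{c\sqrt{t_0}}{1+t_0}-Ct_0^{-3/2}\log t_0 .
\]
Fix an absolute $t_0$ for which the right side is a number $\delta>0$. Since $|z-\log(1+z)|\le|z|^2/2$ for $\re z\ge0$, one has $|\psi(t)|\le Et^2/2$. Using this on $(0,t_0)$, identity \eqref{mellin} gives
\[
\tfrac{2\pi}3\sum_j\re z_j^{-3/2}\ge\delta-\sqrt{t_0}\,E .
\]
As $\bar h\ge1$, one of the two alternatives holds.
\end{proof}

For the opposite estimate, define on the sector $\Sigma=\{\sigma\ne0:|\arg\sigma|<\pi/3\}$
\[
T(\sigma)=\sigma H^{1/2}(\sigma^2I-\sigma L+L^2)^{-1}H^{1/2},\qquad \Theta(\sigma)=\frac{\det(I-T(\sigma))}{\det(I+T(\sigma))}.
\]
\begin{proposition}\label{blas}
Every admissible pair satisfies
\begin{equation}\label{schwarz}
|\Theta(\sigma)|\le\prod_{z_j\in\Sigma}\left|\frac{\sigma^{3/2}-z_j^{3/2}}{\sigma^{3/2}+z_j^{3/2}}\right|\qquad(\sigma>0).
\end{equation}
Consequently $\sum_j\re z_j^{-3/2}\le2/b+2b/r^3$, where $b=(4\tr H)^{3/2}$.
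\end{proposition}
\begin{proof}
For $\lambda\ge0$ and $\sigma\in\Sigma$,
\[
\re(\sigma-\lambda+\lambda^2/\sigma)>\tfrac12(|\sigma|+\lambda^2/|\sigma|)-\lambda\ge0 .
\]
Thus $T$ is analytic on $\Sigma$ and $T+T^*\succeq0$. So $(I-T)(I+T)^{-1}$ is a contraction and $|\Theta|\le1$. By \eqref{rate}, the zeros of $\Theta$ are the $z_j\in\Sigma$, with multiplicity. The map $\sigma\mapsto\sigma^{3/2}$ takes $\Sigma$ onto the right half-plane, and the Schwarz lemma gives \eqref{schwarz}.

Take $\sigma=4\tr H$. Since $\sigma^2-\sigma\lambda+\lambda^2\ge\frac34\sigma^2$, the positive semidefinite matrix $T(\sigma)$ has trace at most $\frac13$. Hence $\Theta(\sigma)\ge1-2\tr T(\sigma)\ge\frac13$. With $\zeta_j=z_j^{3/2}$, the squared factors in \eqref{schwarz} are $1-4b\re\zeta_j/|b+\zeta_j|^2$. Therefore
\[
\sum_{z_j\in\Sigma}\frac{\re\zeta_j}{|b+\zeta_j|^2}\le\frac{\log9}{4b}\le\frac1b .
\]
Now $\re\zeta_j^{-1}=\re\zeta_j/|\zeta_j|^2$ and $|b+\zeta_j|^2/|\zeta_j|^2\le2+2b^2/r^3$. The eigenvalues outside $\Sigma$ have $\re z_j^{-3/2}\le0$, and the claim follows.
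\end{proof}

\begin{theorem}\label{upper}
Under Assumption \ref{as}, every weighted graph satisfies $r(H,L)\le C\sqrt n\,\bar h$.
\end{theorem}
\begin{proof}
The first alternative of Proposition \ref{dich} gives $2n/r^2\ge c/\bar h^2$, as required. In the second, Proposition \ref{blas} and $\tr H=n\bar h$ give
\[
c\le2(4n)^{-3/2}+2(4n)^{3/2}(\bar h/r)^3 .
\]
This proves the bound when $n$ exceeds an absolute constant. For the remaining $n$, the first identity of \eqref{traces} gives $(2n-1)/r\ge1/\bar h$.
\end{proof}

\subsection{An extremal spectrum}\label{s:spec}
Given $0=\nu_0<\nu_1<\dots<\nu_M$ and $w_0,\dots,w_M>0$, consider the admissible pair
\begin{equation}\label{model}
H=(\sqrt{w_jw_k})_{j,k=0}^M,\qquad L=\diag(\nu_0,\dots,\nu_M).
\end{equation}
It has $\bar h=w_0$ and $H_0=0$. It describes a single curved cost, placed where the Laplacian has spectral measure $\sum_kw_k\delta_{\nu_k}$. The measure is now chosen so that $2M$ of the $2M+1$ eigenvalues $z_j$ coincide.

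\begin{proposition}\label{spec}
For every sufficiently small $\varepsilon>0$ there is a pair \eqref{model} with $\sum_kw_k=1$ and $w_0=\varepsilon$ such that:
\begin{enumerate}
\item[(i)] $r\ge c\sqrt\varepsilon$;
\item[(ii)] $M\le C\varepsilon^{-3/4}$, $\nu_1\ge\varepsilon$ and $\sum_k\nu_k^2\le6$;
\item[(iii)] $S(t):=\sum_kw_k/(t+\nu_k)\asymp\log(e/t)$ for $\varepsilon\le t\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: phase equations.} The normalization is imposed in Step 4. Let $M\ge1$, $N=2M+1$, $\zeta\ge1$ and $\omega=e^{2\pi i/3}$, and put
\[
G(s)=\frac{(s+1)^{2M}(s+\zeta)}{s\prod_{k=1}^M(s^2+\nu_ks+\nu_k^2)} .
\]
For $k\ge1$, the ratio of the residues of $G$ and of $s/(s^2+\nu_ks+\nu_k^2)$ at $\omega\nu_k$ is
\[
w_k:=\frac{(1+\omega\nu_k)^{2M}(\zeta+\omega\nu_k)}{\omega^2\nu_k^2\prod_{j\ne0,k}(\nu_j-\nu_k)(\nu_j+e^{i\pi/3}\nu_k)} .
\]
On $(0,\infty)$, the function $\vartheta(y)=\arg(1+\omega y)$ increases from $0$ to $2\pi/3$, and $\chi(y)=\arg(1+e^{i\pi/3}y)$ increases from $0$ to $\pi/3$. Suppose that $0<\nu_1<\dots<\nu_M$ solve
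\begin{equation}\label{bethe}
2M\vartheta(\nu_k)+\vartheta(\nu_k/\zeta)=\big(k+\tfrac13\big)\pi+\sum_{j\ne0,k}\chi(\nu_k/\nu_j),\qquad k=1,\dots,M .
\end{equation}
The two sides are arguments of the numerator and the denominator of $w_k$, so $w_k>0$. Comparing poles and the behavior at infinity gives
\begin{equation}\label{G}
G(s)=1+\sum_{k=0}^M\frac{w_ks}{s^2+\nu_ks+\nu_k^2},\qquad w_0=\frac{\zeta}{\prod_{k\ge1}\nu_k^2},\qquad h:=\sum_{k\ge0}w_k=2M+\zeta-\sum_k\nu_k .
\end{equation}
By the determinant lemma, the eigenvalues $z_j$ of \eqref{model} are $1$, with multiplicity $2M$, and $\zeta$.

\emph{Step 2: estimates for any such solution.} Put $X=N^{2/3}$. The matrix $T(\sigma)$ has rank one, and is identified with its trace $1-G(-\sigma)$. For $1/X\le\sigma\le X$, inequality \eqref{schwarz} gives $|1-T|/|1+T|\le(M/(M+1))^{2M}\le\frac14$. Hence
\begin{equation}\label{flat}
\frac35\le T(\sigma)=\sum_{k=0}^M\frac{w_k\sigma}{\sigma^2-\nu_k\sigma+\nu_k^2}\le\frac53\qquad(1/X\le\sigma\le X).
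\end{equation}
Proposition \ref{dich}, with all $z_j\ge1$, bounds $w_0$ from below. The term $k=0$ of $T(1/X)$ bounds it from above. Thus, for an absolute $c_1>0$,
\begin{equation}\label{w0}
c_1/X\le w_0\le5/(3X).
\end{equation}
Also $1=T(\zeta)\le4h/(3\zeta)$. If $\zeta=1$, then the bound $G(1/t)\le1+ht$ for $t>0$ reads
\[
ht-\log(1+ht)\le N\big(t-\log(1+t)\big)-\sum_{k\ge1}\phi(\nu_kt).
\]
Integrating against $t^{-5/2}$ and using \eqref{mellin} and \eqref{phi} gives $h\le X$. It follows that
\begin{equation}\label{ends}
h/w_0\ge\zeta/3\quad\text{always},\qquad h/w_0\le X^2/c_1\quad\text{if }\zeta=1 .
\end{equation}

\emph{Step 3: existence.} Take the largest $M$ with $X^2/c_1\le1/\varepsilon$, so that $X\asymp\varepsilon^{-1/2}$. Let $0<\nu_1\le\dots\le\nu_M$ and $1\le\zeta\le3/\varepsilon$ be arbitrary. The right side of \eqref{bethe} equals $(k+\frac16)\pi+\sum_{j=1}^M\chi(\nu_k/\nu_j)$. It is strictly increasing in $k$ and lies in $[4\pi/3,4M\pi/3]$. The function $y\mapsto2M\vartheta(y)+\vartheta(y/\zeta)$ is an increasing bijection from $(0,\infty)$ onto $(0,(4M+2)\pi/3)$. Let $\nu_k'$ be the preimage of the right side. Then $\nu_1'<\dots<\nu_M'$, and these numbers lie in a compact interval $\mathcal I\subset(0,\infty)$ that depends only on $\varepsilon$.

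Let $\zeta'$ be the point of $[1,3/\varepsilon]$ nearest to $\zeta+1/\varepsilon-h/w_0$, where $h$ and $w_0$ are the explicit functions of $(\nu,\zeta)$ in \eqref{G}. The continuous map $(\nu,\zeta)\mapsto(\nu',\zeta')$ sends the compact convex set $\{\nu\in\mathcal I^M:\nu_1\le\dots\le\nu_M\}\times[1,3/\varepsilon]$ into itself. By Brouwer's theorem it has a fixed point, which is a strictly ordered solution of \eqref{bethe}. There, $h/w_0>1/\varepsilon$ would force $\zeta=1$, and $h/w_0<1/\varepsilon$ would force $\zeta=3/\varepsilon$. Both contradict \eqref{ends}. Hence $h=w_0/\varepsilon$, and $h\asymp X$ by \eqref{w0}.

\emph{Step 4: normalization.} Divide all $w_k$ and $\nu_k$ by $h$. Then $\sum_kw_k=1$, $w_0=\varepsilon$ and $r=1/h\asymp\sqrt\varepsilon$. This proves (i). The bound on $M$ follows from $X\asymp\varepsilon^{-1/2}$. All $z_j$ are real and $D=\Lambda$, so \eqref{traces} gives $\tr\Lambda^2\le\varepsilon^{-2}$, whence $\nu_1\ge\varepsilon$. Moreover,
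\[
0\le\sum_jz_j^2=\tr(H+L)^2-2\tr L^2=1+2\sum_kw_k\nu_k-\sum_k\nu_k^2 .
\]
Thus $(\sum_k\nu_k^2)^{1/2}\le1+\sqrt2$, which completes (ii).

After the division, \eqref{flat} holds on $[1/(hX),X/h]$, whose endpoints are comparable to $\varepsilon$ and $1$. The function $-tS'(t)=\sum_kw_kt/(t+\nu_k)^2$ lies between $T(t)/4$ and $T(t)$. It changes by a bounded factor when $t$ does. So $-tS'(t)\asymp1$ on $[\varepsilon,1]$. Since $\frac14\le S(1)\le1$, integration gives (iii).
\end{proof}

\subsection{Realization by positive weights}\label{s:graph}
The extremal spectrum must now be realized by a graph with only $O(1/\varepsilon)$ agents. The realization has to be exact, because an eigenvalue of multiplicity $2M$ is very sensitive to rounding. The proof starts from a star whose vertices have real masses, many of which may be too small to hold an agent. Rotations then move mass from slow vertices to fast ones until all masses are positive integers.

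\begin{proposition}\label{real}
There is an absolute integer $\ell\ge1$ with the following property. Let $n$ be sufficiently large, let $\varepsilon=\ell/n$, and take $S$ from Proposition \ref{spec}. Then there are positive integers $n_0=\ell,n_1,\dots,n_M$ with sum $n$, and a symmetric matrix $K=(K_{ij})_{i,j=0}^M$, such that
\[
K_{ij}\le0\quad(i\ne j),\qquad K(\sqrt{n_0},\dots,\sqrt{n_M})^T=0,\qquad e_0^T(tI+K)^{-1}e_0=S(t).
\]
\end{proposition}
\begin{proof}
The constants $c,C$ below do not depend on $\ell$, which is fixed in Step 4.

\emph{Step 1: a star.} The zeros of $S$ are $-\eta_1,\dots,-\eta_M$, with $\nu_{j-1}<\eta_j<\nu_j$. Partial fractions for $1/(tS(t))$ give
\[
\frac1{S(t)}=t+\Gamma(t),\qquad\Gamma(t)=\sum_{j=1}^M\frac{g_jt}{t+\eta_j},\qquad g_j=\frac1{\eta_j|S'(-\eta_j)|}>0 .
\]
Put $m_j=g_j/\eta_j$. The limits $t\to0$ and $t\to\infty$ give $1+\sum_jm_j=1/\varepsilon$ and $\sum_jg_j=\sum_kw_k\nu_k\le3$. Start with the symmetric matrix whose nonzero entries are
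\[
K_{00}=\sum_jg_j,\qquad K_{jj}=\eta_j,\qquad K_{0j}=K_{j0}=-\eta_j\sqrt{m_j}.
\]
It is positive semidefinite and has the required resolvent entry. Its null vector $v=\sqrt\ell\,(1,\sqrt{m_1},\dots,\sqrt{m_M})$ has $\norm v^2=n$. Every later operation is an orthogonal change of coordinates that fixes $e_0$, and so preserves these facts.

The equation $S(-\eta_1)=0$ reads $\varepsilon/\eta_1=\sum_{k\ge1}w_k/(\nu_k-\eta_1)$. The right side is at least $S(\varepsilon)-1$, so $\eta_1\le\varepsilon/8$ for small $\varepsilon$. Since $\nu_1\ge\varepsilon$, the right side is then at most $3S(\varepsilon)$. Also $1/m_1=\varepsilon+\sum_{k\ge1}w_k\eta_1^2/(\nu_k-\eta_1)^2\le2\varepsilon$. Therefore
\begin{equation}\label{leaf}
\eta_1\le\varepsilon/8,\qquad m_1\ge1/(2\varepsilon),\qquad g_1\ge c/\log(1/\varepsilon).
\end{equation}

\emph{Step 2: bands and donors.} Let $\tau=8/9$ and $s_k=3\tau^k$. The \emph{bands} are $B_\infty=\{1\}$ and the nonempty sets
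\[
B_k=\{j\ge2:\ s_k\le\eta_j<s_{k-1}\},\qquad k=1,2,\dots
\]
Write $g(B)$ and $m(B)$ for the sums of $g_j$ and $m_j$ over $B$. For a band with $k<\infty$, Proposition \ref{spec}(ii) and Step 1 give
\begin{equation}\label{size}
k\le C\log(1/\varepsilon),\qquad|B_k|\le C\min(\tau^{-2k},\varepsilon^{-3/4}),\qquad m(B_k)\le\min(\tau^{-k},1/\varepsilon).
\end{equation}
It is claimed that each such band has a \emph{donor} band $B_k'$ satisfying
\begin{equation}\label{donor}
\max_{j\in B_k'}\eta_j\le s_k/4,\qquad g(B_k')\ge c/k^2,\qquad m(B_k')\ge c\big(m(B_k)+k^4|B_k|\big).
\end{equation}

By Proposition \ref{spec}(iii), there are absolute $c_2,C_2,t_1>0$ with $c_2\le\Gamma(t)\log(1/t)\le C_2$ on $[\varepsilon,t_1]$. Put $t=\tau^{2Fk}$ and $t'=t^{2C_2/c_2}$, where $F\ge3$ is a large absolute constant. If $t'<\varepsilon$, then $\log(1/\varepsilon)\le Ck$, and $B_\infty$ is a donor by \eqref{leaf} and \eqref{size}.

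Otherwise $\Gamma(t)-\Gamma(t')\ge c_2/(2\log(1/t))$. Index $j$ contributes at most $g_j$ to this difference, and at most $g_j\sqrt t$ if $\eta_j\notin[t'^2,\sqrt t]$. For large $F$, the indices with $\eta_j\in[t'^2,\sqrt t]$ therefore have $\sum g_j\ge c/k$. They belong to at most $Ck$ bands, so one of these, $B_k'$, has $g(B_k')\ge c/k^2$. All its $\eta_j$ are at most $\tau^{Fk-1}$, whence $m(B_k')\ge c\tau^{-Fk}/k^2$. With \eqref{size}, this proves \eqref{donor}.

Fix one donor for each $k<\infty$. A donor always has a larger index than the bands it serves.

\emph{Step 3: chains.} In each band $B$, apply Lanczos tridiagonalization to $\diag(\eta_j)_{j\in B}$, starting from the vector $(\eta_j\sqrt{m_j})_{j\in B}$. The block becomes a tridiagonal matrix $J$ with nonpositive off-diagonal entries. Only its first index, called the \emph{port}, is coupled to index $0$. That entry is $-\beta$, where $\beta^2=\sum_{j\in B}\eta_jg_j$. The restriction of $v$ to $B$ is $y=\sqrt\ell\,\beta J^{-1}e_1$. It is nonnegative, because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Furthermore,
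\begin{equation}\label{port}
\norm y^2=\ell m(B),\qquad y_1\beta=\sqrt\ell\,g(B),\qquad y_1^2\ge\tau\ell m(B).
\end{equation}

\emph{Step 4: planning the masses.} Go through the bands with $k<\infty$ in increasing order of $k$. For $B_k$, choose $\xi\in[1,2]^{B_k}$ and put $\Delta_k=\norm{y+\xi}^2-\norm y^2$. Away from the port, require $(y_i+\xi_i)^2$ to be an integer. At the port, require that
\[
(y_1+\xi_1)^2-\sum_{k':\,B_{k'}'=B_k}\Delta_{k'}
\]
be an integer. The sum is already known, and each square ranges over an interval of length at least $3$. So these choices are possible.

Let $\beta_k$ be the value of $\beta$ for $B_k$. Let $Y_k$ and $\beta_k'$ be the values of $y_1$ and $\beta$ for its donor. One has $\Delta_k\le4\sqrt{\ell m(B_k)|B_k|}+4|B_k|$ and $\beta_k\le C\tau^{k/2}$. By \eqref{donor} and \eqref{port},
\[
\frac{\Delta_k}{Y_k^2}\le\frac{C}{k^2\sqrt\ell},\qquad\frac{\beta_k}{Y_k\beta_k'}\le\frac{Ck^2\tau^{k/2}}{\sqrt\ell}.
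\]
Fix the absolute integer $\ell$ so large that
\begin{equation}\label{budget}
\sum_k\frac{\Delta_k}{Y_k^2}\le\frac1{100},\qquad\sum_k\frac{\beta_k}{Y_k\beta_k'}\le\frac1{100}.
\end{equation}

\emph{Step 5: rotations.} Now treat the bands with $k<\infty$ in decreasing order of $k$. The following statements are proved by induction over the treatments.
\begin{enumerate}
\item[(a)] All off-diagonal entries of $K$ stay nonpositive.
\item[(b)] The rows of $K$ and the entries of $v$ in bands awaiting treatment stay unchanged.
\item[(c)] If $j$ is the port of the band being treated, then $v_j$ and $-K_{0j}$ do not decrease, and $K_{jj}$ does not increase.
\end{enumerate}

Let $B=B_k$ be the current band, let $\rho$ be the port of its donor, and let $p=\xi/\norm\xi$. Each treatment will lower the squared entry of $v$ at the donor's port by the corresponding $\Delta$. Hence (c) and \eqref{budget} give $v_\rho^2-\Delta_k\ge0.99Y_k^2$. Put $v_\rho'=(v_\rho^2-\Delta_k)^{1/2}$. The points $(v_\rho,p^Ty)$ and $(v_\rho',p^Ty+\norm\xi)$ lie in the first quadrant and have equal length. Let $U$ be the rotation in the plane of $e_\rho$ and $p$ that takes the first to the second. It replaces $y$ by $y+\xi$ and $v_\rho$ by $v_\rho'$. Its angle $\theta=\theta_k>0$ satisfies $\tan(\theta/2)=\norm\xi/(v_\rho+v_\rho')$. Since $\norm\xi^2\le\Delta_k$,
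\begin{equation}\label{angle}
\theta_k\le2\norm\xi/Y_k,\qquad\sum_{k'\ge k}\theta_{k'}^2\le0.04 .
\end{equation}

Put $\delta=1-\cos\theta$, $b=-K_{0\rho}$, $\hat p=(J-K_{\rho\rho}I)p$ and $\mu=p^T\hat p$. For $i,j\in B$ and $l\notin B\cup\{0,\rho\}$, the entries of $K'=UKU^T$ that can change are
\begin{align*}
K'_{l\rho}&=K_{l\rho}\cos\theta,& K'_{li}&=K_{l\rho}\,p_i\sin\theta,\\
-K'_{0\rho}&=b\cos\theta-\beta_kp_1\sin\theta,& K'_{0i}&=K_{0i}-(b\sin\theta-\delta\beta_kp_1)p_i,\\
K'_{\rho i}&=-(\hat p_i-\delta\mu p_i)\sin\theta,& K'_{ij}&=J_{ij}-\delta p_i\hat p_j-\delta p_j(\hat p_i-\delta\mu p_i),\\
K'_{\rho\rho}&=K_{\rho\rho}+\mu\sin^2\theta.&&
\end{align*}
The first line preserves signs. It also proves (b), since $K_{l\rho}=0$ when $l$ is in a band awaiting treatment.

For the second line, $b\ge\beta_k'$ before the first donation from $\rho$, by (c). A donation to $B_{k'}$ multiplies $b$ by $\cos\theta_{k'}$ and subtracts at most $4\beta_{k'}/Y_{k'}$. By \eqref{budget} and \eqref{angle}, $-K'_{0\rho}\ge(0.98-0.04)\beta_k'>0$. This in turn gives $b\sin\theta\ge\beta_kp_1\sin^2\theta/\cos\theta\ge\delta\beta_kp_1$. Hence $K'_{0i}\le K_{0i}$.

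For the third line, $K_{\rho\rho}\le s_k/4$ before the first donation, by (c) and \eqref{donor}. Each earlier donation went to a band with $k'>k$, and raised $K_{\rho\rho}$ by at most $s_k\theta_{k'}^2$. Thus $0\le K_{\rho\rho}\le s_k/2$. The spectrum of $J$ lies in $[s_k,9s_k/8]$, so $J_{ii}\ge s_k$ and $|J_{i,i\pm1}|\le s_k/16$. Any two entries of $p$ differ by a factor of at most $2$. Therefore $\hat p_i\ge s_kp_i/4$. Since $0\le\mu\le9s_k/8$ and $\delta\le0.02$, it follows that $\hat p_i\ge\delta\mu p_i\ge0$. So $K'_{\rho i}\le0$ and $K'_{ij}\le J_{ij}$. This proves (a) and (c).

At the end all entries of $v$ are positive and $v_0^2=\ell$. By Step 4, $v_i^2$ is an integer for every $i\notin B_\infty$. The one remaining square is an integer because $\norm v^2=n$. Set $n_i=v_i^2$.
\end{proof}

\begin{theorem}\label{lower}
For every $n\ge2$ there are costs $f_i(x)=h_ix^2/2$ with all $h_i>0$, and positive weights on the complete graph, such that
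\[
\kappa=1,\qquad\norm L\le4,\qquad\bar h\le C/n,\qquad r(H,L)\ge c/\sqrt n .
\]
Hence the supremum of $r(H,L)/\bar h$, over all costs satisfying Assumption \ref{as} and all weighted graphs on $n$ agents, is of exact order $\sqrt n$.
\end{theorem}
\begin{proof}
For bounded $n$, take $H=I$ and $L=\Pi$, which give $r=1$. For large $n$, apply Proposition \ref{real} and split the agents into clusters $V_i$ of sizes $n_i$. Give weight $-K_{ij}/\sqrt{n_in_j}$ to each edge between $V_i$ and $V_j$, and weight $1/n_i$ to each edge inside $V_i$. Let the curvature be $1$ on $V_0$ and $0$ elsewhere, so that $\bar h=\ell/n=\varepsilon$.

On the span of the normalized cluster indicators, $(H,L)$ acts as $(e_0e_0^T,K)$. Since $S$ has $M+1$ poles, this pair is orthogonally equivalent to that of Proposition \ref{spec}. Its rate is at least $c\sqrt\varepsilon$, and $\norm K\le\sqrt6$.

On vectors with zero sum supported in $V_i$, the Laplacian is multiplication by $\lambda=K_{ii}+1\in[1,1+\sqrt6]$, and $H$ is multiplication by $h\in\{0,1\}$. The corresponding eigenvalues solve $z^2-(\lambda+h)z+\lambda^2=0$. The discriminant is nonpositive, so $\re z\ge\frac12$.

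Thus $r\ge c/\sqrt n$ and $\norm L<4$. By continuity of the eigenvalues, the zero curvatures and zero weights can be replaced by sufficiently small positive numbers. The last assertion follows from this and Theorem \ref{upper}.
\end{proof}

\begin{remark}
In these networks $r\asymp\sqrt{\kappa\bar h}$, the scaling familiar from momentum methods, although \eqref{pd} is unchanged. The result concerns the asymptotic rate. The weights depend on the costs, and no tolerance to errors that is uniform in $n$ is claimed.
\end{remark}

\subsection{Consequences for adaptive synchronization}\label{s:adapt}
The acceleration of Theorem \ref{lower} is incompatible with high connectivity.
\begin{proposition}\label{strong}
Under Assumption \ref{as}, if $\lambda_2(L)\ge3\sqrt{\kappa\bar h}$, then $r(H,L)\le2\bar h$.
\end{proposition}
\begin{proof}
In \eqref{fact}, $\norm v^2\le\norm{Hu}^2\le\kappa\bar h$ and $H_0\preceq\kappa I$. Hence $Q(-2\bar h)\succeq\frac34L^2-2\kappa\bar hI\succ4\kappa\bar hI$ on $u^\perp$, and $R(-2\bar h)<0$. So $\prod_j(s+z_j)$ changes sign between $-2\bar h$ and $0$.
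\end{proof}

Along a solution, with constant or adaptive weights, define the error and its decay exponent by
\[
y=\big(x-x^*\one,\ \Pi\alpha+L^+\nabla f(x^*\one)\big),\qquad\varrho=-\limsup_{t\to\infty}\frac1t\log\norm{y(t)} .
\]
Thus $\norm y$ is the distance from $(x,\alpha)$ to the saddle points for the current weights. A solution of \eqref{pd}--\eqref{law} is called \emph{convergent} if $y\to0$ and the weights have finite limits. Its limiting Laplacian is $L_\infty$. Null sets refer to Lebesgue measure on the initial states $(x,\alpha,a)$. In the two proofs below, $C'$ may depend on the data.

\begin{theorem}\label{adapt}
Let Assumption \ref{as} hold. Outside a null set of initial states, every convergent solution of \eqref{pd}--\eqref{law} satisfies
\[
\varrho\le r(H,L_\infty)\le C\sqrt n\,\bar h .
\]
If in addition the graph is complete and
\begin{equation}\label{thr}
\norm{\Pi x(0)}^2\min_{i\ne q}d_{iq}\ge3\sqrt{\kappa\bar h},
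\end{equation}
then $\varrho\le2\bar h$.
\end{theorem}
\begin{proof}
The first inequality is a Lyapunov--Perron argument. In the coordinates $(y,a)$ the system is smooth, with $\dot y=-A(a)y+O(\norm y^2)$ and $\dot a=O(\norm y^2)$. Fix weights $a^0$. Fix a rational $\sigma$ that exceeds their rate and is not the real part of an eigenvalue of $A(a^0)$. Let $P\ne I$ be the spectral projection for the eigenvalues with real part above $\sigma$. Let $\mathcal S$ be the set of initial states whose solutions satisfy $\norm{y(t)}\le\delta e^{-\sigma t}$ and $\norm{a(t)-a^0}\le\delta$ for all $t\ge0$.

For two such solutions, put $Z=\sup_te^{\sigma t}\norm{y-y'}+\sup_t\norm{a-a'}$. Their values of $\dot y+A(a^0)y$, and of $\dot a$, differ by at most $C'\delta Ze^{-\sigma t}$. Integrate $a-a'$ forward from $0$. Apply variation of constants forward from $0$ to $P(y-y')$, and backward from $\infty$ to $(I-P)(y-y')$. This gives
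\[
Z\le C'\big(\norm{P(y(0)-y'(0))}+\norm{a(0)-a'(0)}\big)+C'\delta Z .
\]
For small $\delta=\delta(a^0,\sigma)$, the set $\mathcal S$ is therefore a Lipschitz graph over part of a proper subspace, and so it is null.

For each $\sigma$, countably many balls $B(a^0,\delta/2)$ cover all the eligible weights $a^0$. Given a convergent solution with $\varrho>r(H,L_\infty)$, choose $\sigma$ between these two numbers so that the limiting weights are eligible. The solution then lies in one of the countably many sets $\mathcal S$ at some integer time. Flow maps are local diffeomorphisms, so such solutions start in a null set. The second inequality is Theorem \ref{upper}.

For the last claim, let $d=\min d_{iq}$ and $\xi=\Pi x(0)$. The law \eqref{law} gives $\dot a_{iq}\ge d\,|\frac{d}{dt}(x_i-x_q)^2|$. Hence the limit of $a_{iq}$ is at least $d(\xi_i-\xi_q)^2$. For $v\perp\one$,
\[
\sum_{i<q}(\xi_i-\xi_q)^2(v_i-v_q)^2=n\sum_i\xi_i^2v_i^2+\norm\xi^2\norm v^2+2(\xi^Tv)^2 .
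\]
So $\lambda_2(L_\infty)\ge d\norm\xi^2$, and Proposition \ref{strong} applies.
\end{proof}

\begin{theorem}\label{slow}
Take the costs of Theorem \ref{lower}, and initial weights in a sufficiently small neighborhood of the weights of that theorem.
\begin{enumerate}
\item[(i)] If the weights are held fixed, every solution of \eqref{pd} has $\varrho\ge c/\sqrt n$.
\item[(ii)] Under \eqref{law}, every solution is convergent. For almost every initial state satisfying \eqref{thr}, whose right side is at most $C/\sqrt n$ here, one has $\varrho\le2\bar h\le C/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) holds because the system is linear and $r$ is continuous. For (ii), by Theorem \ref{adapt}, it suffices to prove convergence. Assume $\alpha\perp\one$ without loss of generality, and put $W=x^T(H+L)x$. Since $H\succ0$ and $L(t)\succeq L(0)$,
\[
\frac d{dt}\big(\norm x^2+\norm\alpha^2\big)=-2W,\qquad
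\frac d{dt}x^T\alpha=x^TLx-\alpha^T(H+L)x-\alpha^TL\alpha\le C'W-\tfrac12\alpha^TL\alpha .
\]
Thus $(x,\alpha)$ is bounded, and $W+\alpha^TL\alpha$ is integrable on the maximal interval of existence. Using $\norm{Lv}^2\le(\tr L)\,v^TLv$ in \eqref{law} gives
\[
\frac d{dt}\tr L\le C'(1+\tr L)(W+\alpha^TL\alpha).
\]
By Gr\"onwall's inequality the weights are bounded. So the solution is global and the monotone weights converge. Finally, $\norm y^2=\norm x^2+\norm\alpha^2$ is nonincreasing and integrable, and hence tends to $0$.
\end{proof}

\begin{remark}
The comparison in \cite{bansode} uses initial weights of at least $1$. This can be arranged in Theorem \ref{slow} by multiplying the costs and weights by a common factor. The ratio of the two rate bounds is unchanged, and \eqref{thr} is read with the rescaled $\kappa$ and $\bar h$.
\end{remark}

\section{Numerical Examples}\label{s:ex}
These examples illustrate the results and are not used in the proofs.

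\subsection{Numerical Example 1}
Take $n=4$ and $H=\diag(4,0,0,0)$, so that $\bar h=1$. Give every edge of the complete graph the weight $a$. Then
\[
\prod_j(s+z_j)=\big(s^3+(4a+4)s^2+(16a^2+4a)s+16a^2\big)(s^2+4as+16a^2)^2 .
\]
For $a=1$ the cubic is $(s+2)^2(s+4)$. So $r=2$, and the unweighted graph is twice as fast as the centralized flow. Doubling the weights gives $r\approx1.06$, and $r\to1$ as $a\to\infty$.

\subsection{Numerical Example 2}
Fixed-point iteration of \eqref{bethe} with $\zeta=1$ gives the following rounded values for the pair \eqref{model}. Here $r=1$, $\bar h=w_0$ and $h=\norm H$. The last column already shows the square-root law.
\begin{center}
\begin{tabular}{clccc}
\toprule
$M$&$\nu_1,\dots,\nu_M$&$h/\bar h$&$r/\bar h$&$r/\sqrt{h\bar h}$\\
\midrule
1&1.53&3.4&2.3&1.26\\
2&0.83,\ 2.19&6.6&3.3&1.30\\
3&0.63,\ 1.18,\ 2.75&10.2&4.2&1.31\\
\bottomrule
\end{tabular}
\end{center}

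\section{Conclusions}\label{s:con}
For $n$ scalar agents with smooth convex costs and no inequality constraints, the largest factor by which constant weights can raise the local rate above the centralized rate is of order $\sqrt n$. It is attained by positive weights matched to the costs, and it is lost once the algebraic connectivity is large. Started on such a network with enough disagreement, the adaptive law of \cite{bansode} generically removes all but a factor of at most two of this gain.

Three questions are not settled here. The first is the optimal factor for vector-valued agents with noncommuting Hessians. The second is the optimal factor on a prescribed sparse graph. The third is whether the bound $r\le C\sqrt{\kappa\bar h}$, which would imply Theorem \ref{upper}, holds for all curvatures.

\end{document}
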